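# The price of an unknown drift: sharp regret bounds for time-invariant linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fefferman, Guillén Pegueroles, Rowley and Weber found numerically that, in a one-dimensional model, ignorance of a constant drift need not raise the expected cost by more than 17%. We ask how large this figure can be for other systems. We consider all fully observed, continuous-time, time-invariant linear systems with Brownian noise, an unknown constant drift, and a quadratic running cost with no terminal term. Every such system, in any dimension and on any finite horizon, admits a strategy whose multiplicative regret is at most

$$1+\max_{t>0}\frac{\log(1+t)\,K_0(2\sqrt t)}{\sqrt t\,K_1(2\sqrt t)}\approx 1.7244,$$

where $K_0,K_1$ are modified Bessel functions. No smaller constant serves for the whole class. There is also a strategy whose additive regret is at most $(\frac14+o(1))N\log^2(J/N)$ as $J/N\to\infty$, uniformly over the class. Here $J$ is the optimal cost for known drift and $N$ is the part of that cost due to noise. The constant $\frac14$ is again the best uniform one. The fuel tax regret has no uniform bound.

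## 1. Motivation and introduction

A controller that must learn a parameter while it acts will do worse than an opponent who was told the parameter. This paper concerns how much worse, when the parameter is a constant drift and the horizon is fixed.

Fefferman, Guillén Pegueroles, Rowley and Weber [1] solved this problem for the system $dq=(a+u)\,dt+dW$ with cost $\int_0^T(q^2+u^2)\,dt$. They computed the best worst-case ratio of the two expected costs, and observed that it stays below about 1.17 for all $T$. Their system is a benign one. The ratio might be expected to grow without bound for systems that are unstable, nearly uncontrollable, or of high dimension. We ask for its supremum over all time-invariant linear systems.

The closest earlier work treats one system at a time. Gurevich, Goswami, Fefferman and Rowley [2] extend [1] to a vector state and noisy measurements, and compute the optimal ratio numerically in the scalar case. Fiechtner and Blanchet [3, 4] study additive regret for general discrete-time systems whose disturbance moments lie in a bounded set. They find the best affine policy, and in [3] its large-horizon asymptotics for a fixed system. For the different model $dq=(aq+u)\,dt+dW$, the ratio is bounded by a constant depending on $T$ [5]. Competitive ratios are also known against opponents who foresee the whole disturbance [6, 7] or know more about the plant [8]. These ratios depend on the parameters of the plant or plant class.

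We obtain bounds that do not depend on the system. We assume that the state is observed exactly, that everything except the drift is known and constant in time, and that there is no terminal cost. We assume nothing about stability, controllability, or the size of the drift. For the three notions of regret in [1], we prove the following.

- The supremum over systems of the optimal worst-case multiplicative regret is the constant displayed in the abstract (Theorem 1).
- The additive regret can be held to $N$ times a universal function of $J/N$. The best such function grows like $\frac14\log^2(J/N)$ (Theorem 2).
- No single fuel tax on the opponent compensates for knowledge of the drift in every system (Theorem 3).

The upper bounds rest on one identity. The rate at which ignorance is penalized also appears in the Riccati equation for the opponent's own cost. Since the Riccati matrix is monotone in time, this reduces the question to a scalar differential inequality. For the lower bounds we use systems in which control is cheap but acts only after a long delay.

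## 2. The control problem

The state $q(t)\in\mathbb R^n$ evolves according to

$$dq=(Aq+Bu+a)\,dt+\Sigma\,dW,\qquad q(0)=q_0,\tag{1}$$

where $W$ is standard Brownian motion in $\mathbb R^m$ and $a\in\mathbb R^n$ is an unknown constant. The cost is

$$\int_0^T\big(|Cq|^2+\lambda|u|^2\big)\,dt,\tag{2}$$

with $\lambda=1$ unless stated otherwise. A *system* is a choice of the constant matrices $A,B,C,\Sigma$, the starting point $q_0$ and the horizon $T$, all of them known. A general positive definite weight on $u$ can be absorbed into $B$. The noise may be degenerate. Since only $\Sigma\Sigma^\top$ matters, we take $\Sigma$ to be injective.

From the state and our own past controls we can compute

$$\xi(t)=q(t)-q_0-\int_0^t(Aq+Bu)\,d\tau=at+\Sigma W(t).$$

Conversely, $\xi$ and $u$ determine $q$. We therefore define a *strategy* to be a progressively measurable functional $u$ of the path $\xi$, possibly using independent randomization. The functional may depend on the system but not on $a$.

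## 3. Notions of regret

Let $J(a)\in[0,\infty]$ be the expected cost of our strategy when the drift is $a$. Let $J_{\rm opp}(a)$ be the least expected cost of an opponent who knows $a$. As in [1], the *additive* and *multiplicative regrets* are

$$\mathrm{AR}(a)=J(a)-J_{\rm opp}(a),\qquad \mathrm{MR}(a)=J(a)/J_{\rm opp}(a).$$

For the *fuel tax regret*, the opponent pays (2) with some $\lambda\ge1$ while we pay it with $\lambda=1$. The regret is the infimum of those $\lambda$ for which one strategy does at least as well as the opponent for every $a$.

The *noise cost* $N$ is the value of $J_{\rm opp}$ when $q_0=0$ and $a=0$. We will see that a system with $N=0$ can be controlled with no regret at all, so our theorems assume $N>0$.

Our lower bounds use the Bayesian argument of [1, 2]: an inequality that holds for every $a$ also holds on average over any prior.

## 4. Optimal control for a known drift

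Regard $(q,a)$ as the state. Without noise, the least cost on $[t,T]$ is a quadratic form in $(q,a)$, with matrix

$$\Pi(t)=\begin{pmatrix}P(t)&S(t)\\ S(t)^\top&R(t)\end{pmatrix}\succeq0.$$

The blocks vanish at $t=T$ and satisfy the Riccati equations

$$\begin{aligned}
-\dot P&=C^\top C+A^\top P+PA-PBB^\top P,\\
-\dot S&=P+A^\top S-PBB^\top S,\\
-\dot R&=S+S^\top-S^\top BB^\top S.
\end{aligned}\tag{3}$$

Itô's formula and completion of the square give the classical identities [9]

$$J_{\rm opp}(a)=N+(q_0,a)^\top\Pi(0)(q_0,a),\qquad N=\int_0^T\operatorname{tr}(\Sigma^\top P\Sigma)\,dt,\tag{4}$$

and, whenever $\mathbb E\int_0^T|u|^2dt<\infty$,

$$\mathrm{AR}(a)=\mathbb E\int_0^T\big|u+B^\top(Pq+Sa)\big|^2\,dt.\tag{5}$$

The system is time-invariant, the running cost is nonnegative, and there is no terminal cost. A longer horizon therefore cannot be cheaper, which means that $-\dot\Pi\succeq0$.

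Define

$$G(t)=B^\top S(t)\Sigma,\qquad D=\Sigma^\top R(0)\Sigma.$$

For $v\in\mathbb R^m$, let $p_v,s_v,r_v$ be the values of the quadratic forms of $P,S,R$ at the vector $\Sigma v$, and put

$$w_v(t)=|G(t)v|^2,\qquad N_v=\int_0^Tp_v\,dt,\qquad D_v=r_v(0)=v^\top Dv.$$

The numbers $N_v$ sum to $N$ over any orthonormal basis. Monotonicity of $\Pi$ and the last equation in (3) give

$$-\begin{pmatrix}\dot p_v&\dot s_v\\ \dot s_v&\dot r_v\end{pmatrix}\succeq0,\qquad 0\le w_v=2s_v+\dot r_v\le 2s_v.\tag{6}$$

If $N_v=0$ or $D_v=0$, then $p_v$ or $r_v$ vanishes identically. In that case (6) forces $s_v\equiv0$, and hence $G(t)v\equiv0$.

## 5. Bayesian strategies for an unknown drift

We first turn (5) into an estimation problem, as is done in discrete time in [3].

Write $a=a^\perp+\Sigma b$, with $a^\perp$ orthogonal to the range of $\Sigma$. The vector $a^\perp$ is a projection of $\xi(t)/t$, so it is known at every $t>0$. As a function of $b$, the term $(q_0,a)^\top\Pi(0)(q_0,a)$ in (4) is a nonnegative quadratic polynomial with quadratic part $D$. Let $b_0$ be its minimizer of least norm, which depends only on the system and $a^\perp$. Setting $\theta=b-b_0$, we have

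$$J_{\rm opp}(a)\ge N+\theta^\top D\theta.\tag{7}$$

From $\xi$ we can recover $\eta(t)=\theta t+W(t)$. An *estimator* is a Borel function $f(t,\eta)$, and its *risk* is

$$\rho(f,\theta)=\int_0^T\mathbb E\,\big|f(t,\theta t+W(t))-G(t)\theta\big|^2\,dt.$$

An estimator whose risk is finite for every $\theta$ defines the strategy

$$u=-B^\top\big(Pq+S(a^\perp+\Sigma b_0)\big)-f(t,\eta(t)).$$

By (5), this strategy has

$$\mathrm{AR}(a)=\rho(f,\theta).\tag{8}$$

In particular, if $N=0$ then $G\equiv0$, and $f=0$ has no regret.

Given a prior $\mu$ on $\theta$, the average risk is minimized by $f=G(t)\,\mathbb E[\theta\mid\eta(t)]$. We denote the minimum by $\mathrm{BR}(\mu)$. For a centered normal prior with covariance $\Gamma\succeq0$, the minimizer is

$$f_\Gamma(t,\eta)=G(t)\Gamma_t\eta,\qquad \Gamma_t=\Gamma(I+t\Gamma)^{-1}.$$

Since $\Gamma_t\eta(t)-\theta=\Gamma_tW(t)-(I+t\Gamma)^{-1}\theta$, its risk is

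$$\rho(f_\Gamma,\theta)=\theta^\top X(\Gamma)\theta+V(\Gamma),\tag{9}$$

where

$$X(\Gamma)=\int_0^T(I+t\Gamma)^{-1}G^\top G(I+t\Gamma)^{-1}dt,\qquad V(\Gamma)=\int_0^Tt\operatorname{tr}(G\Gamma_t^2G^\top)\,dt.$$

Let $v_i$ be an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\gamma_i$. Averaging (9) over any prior $\mu$ with $\int\theta\theta^\top d\mu=\Gamma$, we find

$$\mathrm{BR}(\mu)\le\Phi(\Gamma):=\operatorname{tr}(X\Gamma)+V=\int_0^T\operatorname{tr}(G\Gamma_tG^\top)\,dt=\sum_i\int_0^T\frac{\gamma_i\,w_{v_i}(t)}{1+\gamma_it}\,dt.\tag{10}$$

The derivative of $\Gamma_t$ in a direction $\Delta$ is $(I+t\Gamma)^{-1}\Delta(I+t\Gamma)^{-1}$. Thus $X$ is the gradient of $\Phi$.

## 6. Performance of the Bayesian strategies

### 6.1. A ratio of Bessel functions

The function $y(t)=K_0(2\sqrt t)$ is positive and decreasing. It satisfies $\frac{d}{dt}(t\dot y)=y$, and both $y$ and $\dot y$ decay faster than any power of $t$. Set

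$$\psi(t)=-\frac{t\dot y}{y}=\frac{\sqrt t\,K_1(2\sqrt t)}{K_0(2\sqrt t)},\qquad\text{so that}\qquad\psi^2=t(1+\dot\psi).\tag{11}$$

Because $K_1>K_0$, we have $\psi>\sqrt t$, and so $\psi$ is increasing. Equation (11) also gives $\frac d{dt}(1/\psi)\ge-1/t$. Therefore

$$1/\psi(t)\le1+\log(1/t)\qquad(0<t\le1).\tag{12}$$

For $x>0$, define

$$\kappa(x)=\max_{t>0}\frac{\log(1+xt)}{\psi(t)}.\tag{13}$$

The quotient tends to zero as $t\to0$ and as $t\to\infty$, so the maximum is attained at some point $t_*$. Numerically, $\kappa(1)\approx0.7244$, with $t_*\approx5.4$.

We will need the estimates

$$\kappa(x)\le\tfrac14(\log x+3)^2\quad(x\ge1),\qquad \kappa(x)\sim\tfrac14\log^2x\quad(x\to\infty).\tag{14}$$

For the first, we bound the quotient in (13) on three ranges.

- For $t\le1/x$, it is at most $xt(1+\log(1/t))\le1+\log x$.
- For $1/x\le t\le1$, it is at most $\log(2xt)(1+\log(1/t))\le\frac14(1+\log 2x)^2$.
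- For $t\ge1$, it is at most $t^{-1/2}\log(2xt)\le1+\log2x$.

For the matching lower bound, take $t=x^{-1/2}$. The standard asymptotics $K_0(z)\sim\log(1/z)$ and $K_1(z)\sim1/z$ give $\psi(t)\sim1/\log(1/t)$ as $t\to0$, and (14) follows.

### 6.2. An upper bound for every system

**Lemma 1.** *Let $c\ge0$ and $0\le t_0\le T$. Suppose $\phi\in C^1[t_0,T]$ satisfies $\phi^2\le t(c+\dot\phi)$. Then, for every $v$,*

$$2\phi(t_0)s_v(t_0)+\int_{t_0}^T\dot\phi\,w_v\,dt\le N_v+cD_v.$$

*Proof.* We drop the subscript $v$. By (6) and an integration by parts, the left side equals $\int_{t_0}^T(-2\phi\dot s+\dot\phi\dot r)\,dt$. The right side equals $\int_0^T(-t\dot p-c\dot r)\,dt$, whose integrand is nonnegative. The right side minus the left side is therefore at least

$$\int_{t_0}^T\operatorname{tr}\left[\begin{pmatrix}t&-\phi\\-\phi&c+\dot\phi\end{pmatrix}\begin{pmatrix}-\dot p&-\dot s\\-\dot s&-\dot r\end{pmatrix}\right]dt.$$

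Both matrices are positive semidefinite for $t>0$, so the integrand is nonnegative. ∎

Take $\phi(t)=\psi(ct)$, and recall that $\dot\psi>0$ and $0\le w_v\le2s_v$. This gives the pointwise bound

$$w_v(t)\le\frac{N_v+cD_v}{\psi(ct)}\qquad(c>0,\ 0<t\le T).\tag{15}$$

To estimate (10), we could take $c=\gamma$ and $\phi=\log(1+\gamma t)$. That choice leads to a multiplicative regret of at most 2. The sharp constant comes from joining a logarithm to $\psi$.

**Lemma 2.** *For each $x>0$ there is $\phi\in C^1[0,\infty)$ with*

$$\phi(0)=0,\qquad\phi^2\le t(1+\dot\phi),\qquad\dot\phi\ge\frac{x}{\kappa(x)(1+xt)}.$$

*Proof.* Write $\kappa=\kappa(x)$, $\ell(t)=\kappa^{-1}\log(1+xt)$ and $g=\psi-\ell$. By (13), $g\ge0$ and $g(t_*)=0$. Hence $\dot g(t_*)=0$ and $\ddot g(t_*)\ge0$.

Let $\phi=\ell$ on $[0,t_*]$ and $\phi=\psi$ on $[t_*,\infty)$. This function is $C^1$. By (11), it remains to show that $\ell^2\le t(1+\dot\ell)$ before $t_*$ and that $\dot g\ge0$ after $t_*$.

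Put $F=\big(t(1+\dot\ell)-\ell^2\big)/\ell$. Equation (11) becomes

$$\frac{t\dot g}{\ell}=2g+\frac{g^2}{\ell}-F.\tag{16}$$

In terms of the increasing variable $\omega=\log(1+xt)$,

$$F=\frac\kappa x\,\frac{e^\omega-1}{\omega}+\frac{1-e^{-\omega}}{\omega}-\frac\omega\kappa=\int_0^1\Big(\frac\kappa xe^{\tau\omega}+e^{-\tau\omega}\Big)d\tau-\frac\omega\kappa.$$

Thus $F$ is convex in $\omega$. Evaluating (16) and its derivative at $t_*$ shows that $F(t_*)=0$ and $\dot F(t_*)\le0$. By convexity, $F\ge0$ on $(0,t_*]$. This is the first claim.

Suppose now that $\dot g(t_1)<0$ for some $t_1>t_*$. Then (16) gives $F(t_1)>0=F(t_*)$, so $F$ is increasing on $[t_1,\infty)$. The right side of (16) therefore decreases for as long as $\dot g$ stays negative. It follows that $\dot g<0$ on all of $[t_1,\infty)$. This is impossible, since $g\ge\sqrt t-\ell\to\infty$. ∎

For $\gamma\ge0$, apply Lemma 1 to $t\mapsto\phi(\gamma t/x)$, with $t_0=0$ and $c=\gamma/x$. We obtain

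$$\int_0^T\frac{\gamma\,w_v(t)}{1+\gamma t}\,dt\le\kappa(x)\Big(N_v+\frac{\gamma D_v}x\Big).$$

Summing over an eigenbasis of $\Gamma$ and using (10), we arrive at our main estimate:

$$\Phi(\Gamma)\le\kappa(x)\Big(N+\frac{\operatorname{tr}(D\Gamma)}x\Big)\qquad\text{for all }\Gamma\succeq0,\ x>0.\tag{17}$$

### 6.3. Systems that nearly attain the bound

When control is cheap but delayed, regulating an output amounts to predicting it. This is the principle of Åström's minimum variance control [9]. We use it with an impulse response chosen to make Lemma 1 nearly an equality.

**Lemma 3.** *Let $x>0$, $\lambda\ge1$ and $0<\alpha<\kappa(x)$. There is a system with $q_0=0$, $N>0$, and scalar control, noise and output, with the following property. Write $N^\lambda+D^\lambda\theta^2$ for the cost at $a=\Sigma\theta$ of an opponent who pays the tax $\lambda$. If $\theta$ is normal with mean zero and variance $x$, then every strategy has average untaxed cost greater than*

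$$N^\lambda+xD^\lambda+\alpha(N^\lambda+D^\lambda).\tag{18}$$

*Proof.* We first enlarge the class of systems. For $h,k\in L^2[0,T]$, consider the output

$$z(t)=\int_0^th(t-\tau)\,d\eta(\tau)+\int_0^tk(t-\tau)u(\tau)\,d\tau,\qquad\eta(t)=\theta t+W(t),$$

with cost $\int_0^T(z^2+\lambda u^2)\,dt$ and controls adapted to $\eta$. Let $N^\lambda$ be the infimum of the expected cost when $\theta=0$. Let $D^\lambda$ be the infimum when $\eta(t)=t$ is deterministic. Let $\bar J$ be the infimum of the average untaxed cost under our prior.

These three numbers depend continuously on $(h,k)$. Indeed, in each case the square root of the cost of $u$ is the $L^2$ norm of $(z,\sqrt\lambda\,u)$, with $\lambda=1$ for $\bar J$, and this norm is at least $\|u\|$. Changing $h$ and $k$ by $\varepsilon$ in $L^2$ changes $z$ by at most $c\varepsilon(1+\|u\|)$, where $c$ depends only on $T$ and $x$.

If $h$ and $k$ are polynomials, the model is a system of the form (1). We take $A$ to be the matrix with ones just above the diagonal and zeros elsewhere, and

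$$C=(1,0,\dots,0),\qquad\Sigma=(h(0),h'(0),\dots)^\top,\qquad B=(k(0),k'(0),\dots)^\top.$$

Then $Ce^{At}\Sigma=h(t)$ and $Ce^{At}B=k(t)$, so $z=Cq$. By (4) the opponent's cost is $N^\lambda+D^\lambda\theta^2$, and $N>0$ if $h\ne0$. Since polynomials are dense, it suffices to find $h,k\in L^2$ for which $\bar J$ strictly exceeds (18).

Let $t_*$ be a maximizer in (13). Take $T>t_*$, put $d=T-t_*$, and choose

$$h(\tau)=-\dot y(T-\tau)\,\mathbf 1_{[0,d]}(\tau),\qquad k=M\,\mathbf 1_{[d,T]}.$$

For $\tau\le d$ let $H(\tau)=\int_0^\tau h=y(T-\tau)-y(T)$. Define

$$N_0=\int_0^T\!\!\int_0^th(\tau)^2\,d\tau\,dt=\int_{t_*}^Tt\dot y^2\,dt,\qquad D_0=\int_0^dH^2\,d\tau\le\int_{t_*}^Ty^2\,dt.$$

Since $\frac d{dt}(ty\dot y)=t\dot y^2+y^2$, we have

$$N_0+D_0\le\psi(t_*)\,y(t_*)^2.\tag{19}$$

The control has no effect before time $d$. For $t\ge d$,

$$z(t)=\theta H(d)+\int_{t-d}^th(t-\tau)\,dW(\tau)+M\int_0^{t-d}u\,d\tau.\tag{20}$$

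Consider the opponent first. The control $u=0$ shows that $N^\lambda\le N_0$. The control $u=-H(d)\mathbf 1_{[0,1/M]}$ shows that

$$D^\lambda\le D_0+(1+\lambda)H(d)^2/M.$$

Now consider any strategy of ours. The last term of (20) is determined by our information at time $t-d$. Given that information, $\theta$ has variance $x/(1+x(t-d))$. The stochastic integral in (20) is independent of $\theta$ and of that information. Integrating $\mathbb E\,z(t)^2$ over $[0,T]$, we get

$$\bar J\ge N_0+xD_0+H(d)^2\log(1+xt_*)=N_0+xD_0+\kappa(x)\psi(t_*)H(d)^2.$$

As $T\to\infty$, $H(d)\to y(t_*)$. By (19), we can fix $T$ so that the last term exceeds $\alpha(N_0+D_0)$. Then $\bar J$ exceeds (18) once $M$ is large. ∎

### 6.4. Mixtures of priors

For additive regret we must handle priors that spread over many orders of magnitude. We charge the cost of not knowing the order of magnitude to its entropy, a familiar idea in adaptive estimation (see, for example, [10]).

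We use the following identity of Duncan [11] and Guo, Shamai and Verdú [12]. If $\theta$ is a random vector with finite second moment, independent of $W$, and $\eta(t)=\theta t+W(t)$, then

$$\int_0^T\mathbb E\,\big|\theta-\mathbb E[\theta\mid\eta(t)]\big|^2dt=2\,\mathcal I(\theta;\eta(T)),\tag{21}$$

where $\mathcal I$ is mutual information in natural units.

**Lemma 4.** *Let $x\ge1$, and let $\mu=(1-\pi)\mu_0+\pi\mu_1$ be a mixture of finitely supported priors, with $0<\pi<1$ and $\int\theta^\top D\theta\,d\mu\le xN$. Put $\delta=\pi\log(e/\pi)\le1$. Then*

$$\mathrm{BR}(\mu)-(1-\pi)\mathrm{BR}(\mu_0)-\pi\mathrm{BR}(\mu_1)\le12N\delta\big(2+\log(x/\delta)\big).\tag{22}$$

*Proof.* Let $\iota\in\{0,1\}$ record the component from which $\theta$ is drawn, and set

$$\zeta(t)=\mathbb E[\theta\mid\eta(t),\iota]-\mathbb E[\theta\mid\eta(t)].$$

By orthogonality, the left side of (22) equals $\int_0^T\mathbb E|G\zeta|^2dt$, and $\mathbb E\,\zeta\zeta^\top\preceq\Gamma:=\int\theta\theta^\top d\mu$. Applying (21) to $\mu$, $\mu_0$ and $\mu_1$ gives

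$$\int_0^T\mathbb E|\zeta|^2dt=2\,\mathcal I(\theta;\eta(T))-2\,\mathcal I(\theta;\eta(T)\mid\iota)=2\,\mathcal I(\iota;\eta(T))\le2\delta,\tag{23}$$

because the entropy of $\iota$ is at most $\delta$.

Let $v_i$ be orthonormal eigenvectors spanning the range of $\Gamma$, with eigenvalues $\gamma_i>0$. The vector $\zeta$ lies in their span. By (15) with $c=\gamma_i/x$,

$$w_{v_i}(t)\le\frac{\nu_i}{\psi(\gamma_it/x)},\qquad\nu_i=N_{v_i}+\frac{\gamma_iD_{v_i}}x,\qquad\sum_i\nu_i\le2N.$$

Write $\zeta=\zeta_1+\zeta_2$, where $\zeta_1(t)$ is the projection onto those $v_i$ with $\gamma_it<\delta$. Let $\Lambda=\int_0^\delta d\tau/\psi(\tau/x)$. The bound $\mathbb E\,\zeta\zeta^\top\preceq\Gamma$ gives

$$\int_0^T\mathbb E|G\zeta_1|^2dt\le\sum_i\int_0^T\gamma_iw_{v_i}(t)\,\mathbf 1_{\{\gamma_it<\delta\}}\,dt\le2N\Lambda.$$

By Cauchy–Schwarz and the monotonicity of $\psi$,

$$|G\zeta_2|^2\le|\zeta|^2\sum_{\gamma_it\ge\delta}w_{v_i}(t)\le\frac{2N|\zeta|^2}{\psi(\delta/x)}.$$

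Hence (23) gives $\int_0^T\mathbb E|G\zeta_2|^2dt\le4N\delta/\psi(\delta/x)\le4N\Lambda$. The left side of (22) is therefore at most $2(2N\Lambda+4N\Lambda)$. Finally, $\Lambda\le\delta(2+\log(x/\delta))$ by (12). ∎

## 7. Results for agnostic control

Throughout this section, a system is as defined in Section 2, with $N>0$.

### 7.1. Multiplicative regret

We prove a family of bounds that weight the noise cost and the rest of the opponent's cost differently. Multiplicative regret is the case of equal weights.

**Theorem 1.** *Let $x>0$. Every system admits a strategy, Bayesian for a possibly degenerate normal prior on $\theta$, such that*

$$\mathrm{AR}(a)\le\kappa(x)\Big(N+\frac{J_{\rm opp}(a)-N}{x}\Big)\qquad\text{for all }a\in\mathbb R^n.\tag{24}$$

*If $\kappa(x)$ is replaced by a smaller number, there is a system for which no strategy satisfies (24). In particular,*

$$\sup_{\text{systems}}\ \inf_{\text{strategies}}\ \sup_a\ \mathrm{MR}(a)=1+\kappa(1)\approx1.7244.$$

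*Proof.* We select the prior by maximizing over covariance matrices; a related maximization appears in [3]. Put $\beta=\kappa(x)/x$, and maximize

$$\Phi(\Gamma)-\beta\operatorname{tr}(D\Gamma)$$

over all $\Gamma\succeq0$ whose range lies in the range of $D$. By (10), $\Phi$ grows at most logarithmically, so a maximizer $\Gamma$ exists. Write $X=X(\Gamma)$.

Perturbing $\Gamma$ to $\Gamma+\varepsilon vv^\top$ shows that $v^\top Xv\le\beta v^\top Dv$ for $v$ in the range of $D$. By the last remark of Section 4, $G$ vanishes on the kernel of $D$, and hence so does $X$. Thus $X\preceq\beta D$.

Perturbing $\Gamma$ to $(1\pm\varepsilon)\Gamma$ shows that $\operatorname{tr}(X\Gamma)=\beta\operatorname{tr}(D\Gamma)$. By (10) and (17),

$$V(\Gamma)=\Phi(\Gamma)-\beta\operatorname{tr}(D\Gamma)\le\kappa(x)N.$$

Now (9) gives $\rho(f_\Gamma,\theta)\le\kappa(x)N+\beta\,\theta^\top D\theta$, and (24) follows from (7) and (8).

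For sharpness, let $0<\alpha<\kappa(x)$ and take the system of Lemma 3 with $\lambda=1$. A strategy satisfying (24) with $\alpha$ in place of $\kappa(x)$ would have average cost at most $N+xD+\alpha(N+D)$. This contradicts the lemma. The final assertion is the case $x=1$. ∎

### 7.2. Additive regret

In [1], the worst-case additive regret diverges as the initial observation period shrinks to zero. We have no such period, so we allow the bound to grow with the opponent's cost.

**Theorem 2.** *Write $L(a)=\log(J_{\rm opp}(a)/N)$. There is an absolute constant $c_0$ such that every system admits a strategy with*

$$\mathrm{AR}(a)\le N\Big(\tfrac14L(a)^2+c_0\,(1+L(a))\log(2+L(a))\Big)\qquad\text{for all }a\in\mathbb R^n.$$

*Conversely, suppose $\alpha,c\ge0$ are such that every system admits a strategy with $\mathrm{AR}(a)\le N(\alpha L(a)^2+c)$ for all $a$. Then $\alpha\ge\frac14$.*

*Proof.* Below, $c_1,c_2,c_3$ are absolute constants.

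*Step 1: a bound for every finitely supported prior.* Let $j(\theta)$ be the least integer $j\ge1$ with $\theta^\top D\theta\le e^jN$. Given a finitely supported prior $\mu$, let $\pi_j$ be the probability that $j(\theta)=j$. When $\pi_j>0$, let $\mu_j$ be the corresponding conditional prior. By (10), (14) and (17) with $x=je^j$,

$$\mathrm{BR}(\mu_j)\le\tfrac14(j+\log j+3)^2(1+1/j)N\le N\big(\tfrac14j^2+c_1j\log(j+1)\big).\tag{25}$$

When $x=e^j$, the right side of (22) is at most

$$c_2N\big(\pi+(j+1)^{-4}\big)\,j\log(j+1).\tag{26}$$

For $\pi\ge(j+1)^{-4}$, this follows from $\pi\le\delta\le\pi(1+4\log(j+1))$. For smaller $\pi$, it follows because the right side of (22) increases with $\pi$.

Put $\bar\pi_j=\pi_1+\dots+\pi_j$. Apply Lemma 4 to $\mu$ conditioned on $\{j(\theta)\le j\}$, splitting off $\mu_j$ with weight $\pi=\pi_j/\bar\pi_j$. (If $\pi_j=0$ or $\pi_j=\bar\pi_j$, there is nothing to split.) Multiply by $\bar\pi_j$ and sum over $j$. The sum telescopes, and (26) gives

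$$\mathrm{BR}(\mu)\le\sum_j\pi_j\mathrm{BR}(\mu_j)+c_2N\sum_j\big(\pi_j+(j+1)^{-4}\big)j\log(j+1).$$

Combining this with (25), we find that for $c_3$ large enough,

$$\mathrm{BR}(\mu)<\int\Psi\,d\mu,\qquad\Psi(\theta)=N\Big(\tfrac14j(\theta)^2+c_3\,j(\theta)\log(j(\theta)+1)\Big).\tag{27}$$

*Step 2: a single estimator.* We use the minimax argument of statistical decision theory [13]. Let $\mathcal H$ be the Hilbert space of estimators with $\|f\|^2=\rho(f,0)<\infty$, and let

$$\mathcal C_\theta=\{f\in\mathcal H:\rho(f,\theta)\le\Psi(\theta)\}.$$

Each $\mathcal C_\theta$ is convex. It is closed by Fatou's lemma, since a sequence converging in $\mathcal H$ has a subsequence converging Lebesgue almost everywhere. The set $\mathcal C_0$ is a ball, hence weakly compact. So the sets $\mathcal C_\theta$ have a common point provided every finite subfamily does.

Suppose this fails for a finite set $\Theta$. Consider the convex set of vectors in $\mathbb R^\Theta$ that dominate $(\rho(f,\theta))_{\theta\in\Theta}$ for some $f\in\mathcal H$. It does not contain $(\Psi(\theta))_{\theta\in\Theta}$. A separating functional must have nonnegative coefficients, so we may normalize it to a prior $\mu$ on $\Theta$. Then $\int\rho(f,\theta)\,d\mu\ge\int\Psi\,d\mu$ for every bounded $f$. The Bayes estimator for $\mu$ is bounded, and this contradicts (27).

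Hence some $f$ has $\rho(f,\theta)\le\Psi(\theta)$ for all $\theta$. By (7), $j(\theta)\le1+L(a)$. The upper bound now follows from (8).

*Step 3: sharpness.* Let $x\ge e^2$ be so large that $\kappa(x)>1$. Take the system of Lemma 3 with $\lambda=1$ and with the constant $\kappa(x)-1$. Average the assumed bound over its prior. Since $\log^2$ is concave on $[e,\infty)$, we obtain

$$(\kappa(x)-1)(N+D)\le N\big(\alpha\log^2(e+xD/N)+c\big).$$

With $Y=1+D/N\ge1$, we have

$$\log(e+xD/N)\le\log x+\log Y\le\big(1+\tfrac12\log Y\big)\log x\le\sqrt Y\,\log x.$$

Dividing the preceding inequality by $NY$ gives $\kappa(x)-1\le\alpha\log^2x+c$. Letting $x\to\infty$ and using (14), we conclude that $\alpha\ge\frac14$. ∎

### 7.3. Fuel tax regret

For the system of [1], a tax of about 1.3 on the opponent suffices. Over the whole class, no fixed tax improves the constant of Theorem 1.

**Theorem 3.** *Let $\lambda\ge1$ and $0<\alpha<\kappa(1)$. There is a system in which every strategy, for some $a$, costs more than $1+\alpha$ times the cost of an opponent who pays the tax $\lambda$. In particular, the fuel tax regret is unbounded over the class of systems.*

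*Proof.* When $x=1$, the quantity (18) is $1+\alpha$ times the average cost of the taxed opponent. Apply Lemma 3. ∎

### 7.4. Terminal costs

The multiplicative regret has no uniform bound if terminal costs are allowed. To see this, use the model from the proof of Lemma 3 with $T=1$ and cost $z(1)^2+\int_0^1u^2dt$. Take $h=1$, $k=\varepsilon^{-1}\mathbf 1_{[1-\varepsilon,1]}$, and a centered normal prior of variance $1/\varepsilon$. Then

$$z(1)=\eta(1)+\frac1\varepsilon\int_0^\varepsilon u\,dt.$$

An opponent who takes $u=-\theta\,\mathbf 1_{[0,\varepsilon]}$ has average cost 2. Our average cost is at least the variance of $\eta(1)$ given the history up to time $\varepsilon$, which is at least $(1-\varepsilon)^2/(2\varepsilon)$. The ratio is unbounded as $\varepsilon\to0$. The same polynomial approximation transfers this example to finite-dimensional systems.

## 8. Conclusions and open problems

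The bounded multiplicative regret observed in [1] holds for every fully observed time-invariant linear system with a quadratic running cost. Over this class, the figure of 17% rises to exactly $\kappa(1)$, about 72%, and normal priors suffice to achieve it. The additive regret obeys a uniform bound with sharp leading term $\frac14N\log^2(J_{\rm opp}/N)$. The small fuel tax found in [1] does not extend to the class.

Several questions remain. Our lower bounds use systems of unrestricted dimension, and we do not know the best constant in a fixed dimension. The strategy of Theorem 2 comes from a compactness argument, and an explicit one would be useful. In the systems of Theorem 3, the control and the drift enter through different channels. The fuel tax regret may be uniformly bounded when control, drift and noise share a channel, as they do in [1]. Finally, one can ask for the analogue of $\kappa(1)$ when the drift is an unknown polynomial in time of given degree.
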